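# Rounding BMuon: The Sharp Price of Spending a Channel Budget on $K$ Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget Muon (BMuon) makes the hidden channels of a network share an update budget $K$. Its geometry is $K$-sparse at exponent $\alpha=1$, but it is trained at $\alpha=1/2$, where an update may touch every channel. We determine how far apart these two geometries are. Let $n$ be the sum of the input and output dimensions of the MLP blocks. Whatever the hidden width, every BMuon update is an average of $K$-channel updates of spectral norm at most $(1+\frac1{2\sqrt K})/c(K/n)$. The function $c$ is explicit and is optimal at every value of $K/n$. The worst case changes at $K/n\approx0.702$. Below this ratio, Gaussian momenta are extremal and $c$ is a Marchenko–Pastur integral. Above it, they are not, and $c^2=1-\delta_\star n/K$ with $\delta_\star\approx0.301$. The proof rests on a rounding theorem: a single random set of channels, with prescribed inclusion probabilities, satisfies a Marchenko–Pastur lower bound for every regularized log-determinant of every coupled matrix. The exponent $1/2$ is special. For smaller exponents the gap grows with the width, and for larger ones the exact oracle is NP-hard.

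## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum (Jordan et al., 2024). Assalouh et al. (2026) introduced BMuon, which gives each MLP hidden channel $j$ an allocation $\mu_j\in[0,1]$, requires $\sum_j\mu_j=K$, and scales the channel's part of the update by $\mu_j^\alpha$. They show that the method is steepest descent for a norm $\Omega_{\alpha,K}$. At $\alpha=1$, the unit ball of this norm is generated by Muon updates on $K$ channels, so the budget is a channel count.

All of their experiments use $\alpha=1/2$, the largest exponent for which the allocation objective is always concave. At this exponent the budget can be spread over all $N$ channels, and Cauchy–Schwarz only shows that the two norms are within a factor $\sqrt{N/K}$. This leads to our question: **how much is lost if the budget of the norm used in training must be spent on $K$ actual channels?**

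We find the exact asymptotic answer. The worst-case loss stays bounded as the width grows, and it is governed by the ratio of $K$ to the total input and output dimension $n$. At $K=n$, a plain Muon step on $K$ well-chosen channels achieves $83.6\%$ of the first-order progress of BMuon, up to a vanishing error, and this figure cannot be improved. Gaussian momenta would suggest $8/(3\pi)\approx84.9\%$, which is not the worst case.

The closest classical result is Tomczak-Jaegermann's theorem that $n$ vectors compute the 2-summing norm of a rank-$n$ operator up to a factor $\sqrt2$ (Tomczak-Jaegermann, 1979, 1989). In the present language, it treats one matrix, has no cap $\mu_j\le1$, and lets the selected channels carry arbitrary weights. Our channels must have weight one, cannot be repeated, and must serve several matrices at once.

For one matrix, our question asks for the integrality gap of experimental design without repetitions under the criterion $\operatorname{tr}X^{1/2}$. Sagnol (2013) studied this criterion through submodularity and through rounding of its relaxation. General-purpose spectral rounding loses $O(\sqrt{n/K})$ (Allen-Zhu et al., 2021). Sharper results are known for the determinant, the smallest eigenvalue, and norms of the inverse (Nikolov et al., 2022; Lau et al., 2023, 2024). The volume-sampling and interlacing arguments among these control a coefficient, a ratio of coefficients, or one root of a characteristic polynomial. The nuclear norm requires control of the whole spectrum. The mean singular value of a Gaussian matrix also determines the sharp constant in a different rounding problem (Bandeira et al., 2016).

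Our sampler joins determinantal point processes with an independent sample, as do the regularized processes of Dereziński et al. (2020). Its analysis has two parts. The first is a comparison inequality for determinantal processes in the Loewner order. The second is an entropy bound in the spirit of the Bethe-type inequalities of Anari and Oveis Gharan (2017) and Straszak and Vishnoi (2019).

**Contributions.**

- We determine the sharp distortion between $\Omega_{1/2,K}$ and $\Omega_{1,K}$ at every ratio $K/n$, including the transition between two kinds of worst case (Section 2.2).
- We show that no smaller exponent has width-independent distortion, and that every larger exponent has an NP-hard oracle (Section 2.3).
- We prove a Marchenko–Pastur rounding theorem without repetitions, for any number of coupled matrices. It also shows that BMuon's own allocations can serve as inclusion probabilities at a relative loss of at most $0.18\,n/K$ (Section 3).

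## 2 Fractional and Sparse Geometries

### 2.1 Setup and BMuon Preliminaries

**Channels and momenta.** Block $\ell$ has input dimension $d_\ell$ and output dimension $p_\ell$. The hidden channels of all blocks are numbered $j=1,\dots,N$. We index the budgeted matrices by $r$. After transposing the down-projections and adding zero rows for channels of other blocks, each momentum is a matrix $M_r$ with $N$ rows $m_{r,j}^\top$. Let $n$ be the total number of columns of these matrices. Thus $n=\sum_\ell(d_\ell+p_\ell)$ for ordinary MLPs, and $n=\sum_\ell(2d_\ell+p_\ell)$ for gated MLPs.

**The norm family.** Throughout, $K$ is an integer with $1\le K<N$. Put $\mathcal K_K=\{\mu\in[0,1]^N:\sum_j\mu_j=K\}$ and $D_\mu=\operatorname{diag}(\mu)$. For $0<\alpha\le1$, the norm $\Omega_{\alpha,K}$ is determined by its dual, which is the value of the BMuon oracle:
$$
\Omega^*_{\alpha,K}(M)=\max_{\mu\in\mathcal K_K}\Phi_\alpha(\mu),\qquad
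\Phi_\alpha(\mu)=\sum_r\|D_\mu^\alpha M_r\|_* .
$$
For a set $S$ of channels, write $D_S=D_{\mathbf 1_S}$ and $\Phi(S)=\sum_r\|D_SM_r\|_*$. This is the inner product of $M$ with the plain Muon step on $S$.

Assalouh et al. (2026, Section 2) show that $\Omega^*_{1,K}(M)=\max_{|S|=K}\Phi(S)$. They also show that the unit ball of $\Omega_{1,K}$ is the convex hull of the updates that are supported on at most $K$ channels and have all spectral norms at most one.

**Distortion.** For a given architecture and budget, define
$$
\kappa_\alpha=\max_{\Delta\ne0}\frac{\Omega_{1,K}(\Delta)}{\Omega_{\alpha,K}(\Delta)}
=\max_{M\ne0}\frac{\Omega^*_{\alpha,K}(M)}{\Omega^*_{1,K}(M)} .
$$
Since $\Phi_1\le\Phi_\alpha$, we have $\Omega_{\alpha,K}\le\Omega_{1,K}\le\kappa_\alpha\Omega_{\alpha,K}$.

### 2.2 The Sharp Distortion

**The constant.** For $\beta>0$, let $\pi_\beta$ be the Marchenko–Pastur law with mean $\beta$. It has an atom of mass $(1-\beta)_+$ at zero and density $\sqrt{(t_+-t)(t-t_-)}/(2\pi t)$ between $t_\pm=(1\pm\sqrt\beta)^2$. Put $g(0)=0$ and
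$$
g(\beta)=\int\sqrt t\,d\pi_\beta(t),\qquad
\delta_\star=\max_{\beta\ge0}\big(\beta-g(\beta)^2\big).
$$
The maximum is attained at a unique point $\beta_\star\in(0,1)$ (Lemma 5). Numerically, $\beta_\star\approx0.702$ and $\delta_\star\approx0.301$. Define
$$
c(\beta)=
\begin{cases}
g(\beta)/\sqrt\beta,&\beta\le\beta_\star,\\[2pt]
\sqrt{1-\delta_\star/\beta},&\beta\ge\beta_\star .
\end{cases}
$$

**Theorem 1 (Sharp distortion).**

(a) *For every architecture and every budget,*
$$
\kappa_{1/2}\le\Big(1+\frac1{2\sqrt K}\Big)\frac1{c(K/n)} .
$$

(b) *Fix $\beta>0$. Consider one ordinary block with input and output dimension $d+1$, width $3d^2$, and budget $K=\lceil\beta n\rceil$. Then $\kappa_{1/2}\to1/c(\beta)$ as $d\to\infty$.*

The proof is in Appendices C.2 and C.3.

**Interpretation.** On the primal side, every update in the unit ball of $\Omega_{1/2,K}$ is an average of $K$-channel updates of spectral norm at most $\kappa_{1/2}$. On the dual side, some $K$-channel Muon step achieves a $1/\kappa_{1/2}$ fraction of the oracle value.

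For the ViT-S/16 of Assalouh et al., $n=9216$ and $K=5530$. Theorem 1 gives $\kappa_{1/2}<1.42$, and this bound would persist if the MLPs were made arbitrarily wide.

**Two kinds of worst case.** For tall Gaussian momenta, the ratio of the two oracle values tends to $g(\beta)/\sqrt\beta$. The deficit $\beta-g(\beta)^2$ peaks at $\beta_\star$. Beyond that point, a worse instance adds to each matrix one strong direction carried by many identical channels. This direction absorbs the surplus budget and holds the Gaussian part at its least favorable ratio.

| $\beta=K/n$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Gaussian momenta, $g(\beta)/\sqrt\beta$ | 0.484 | 0.660 | 0.849 | 0.933 | 0.968 |
| Worst case, $c(\beta)$ | 0.484 | 0.660 | 0.836 | 0.922 | 0.962 |

### 2.3 From One Half to Other Exponents

**Theorem 2 (The exponent one half is critical).**

(a) *If $0<\alpha<1/2$, a single block has $\kappa_\alpha\ge(N/K)^{1/2-\alpha}$.*

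(b) *If $1/2\le\alpha\le1$, then $\kappa_\alpha\le\kappa_{1/2}^{\,2(1-\alpha)}$.*

(c) *For each fixed $\alpha\in(1/2,1]$, it is NP-hard to decide whether $\Omega^*_{\alpha,K}(M)\ge K$, given $K$ and rational $M$.*

The proof is in Appendix C.4. The curvature transition found by Assalouh et al. therefore coincides with two other transitions. Only at $\alpha=1/2$ is the oracle always a convex program while the distortion remains bounded independently of the width.

## 3 Determinantal Rounding

The simplest way to round an allocation is to keep each channel independently with probability $\mu_j$. This does not reach the sharp constant. Suppose that $K=n$ and that each of the $n$ coordinate directions is carried by the same large number of identical unit channels. The uniform allocation is optimal, and independent sampling retains a fraction tending to $\mathbb E\sqrt{\mathrm{Poi}(1)}\approx0.773$. We therefore make similar channels repel each other.

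For a symmetric matrix $0\preceq Q\preceq I$, the determinantal point process $\mathrm{DPP}(Q)$ is the random set $T$ with $\Pr[J\subseteq T]=\det Q_{J,J}$ for all $J$.

Fix $x\in[0,1]^N$. Let $\sigma_{r,i}$ be the nonzero singular values of $D_x^{1/2}M_r$, and let the columns of $V_r$ be corresponding orthonormal left singular vectors. We assign to each singular direction a *load* $b_{r,i}>0$, which plays the role of the number of channels sampled for that direction. The loads are *admissible* if
$$
\sum_{r,i}b_{r,i}(V_r)_{ji}^2\le x_j\qquad\text{whenever }x_j<1. \tag{1}
$$

> **Algorithm 1: Determinantal rounding**
>
> **Input:** momenta $M$, probabilities $x$, admissible loads $b$.
>
> 1. For each $r$, set $Q_r=V_r\operatorname{diag}_i(\min\{1,b_{r,i}\})V_r^\top$, and independently draw $T_r\sim\mathrm{DPP}(Q_r)$.
> 2. Independently put each $j$ in a set $B$ with probability $1-(1-x_j)/\prod_r(1-(Q_r)_{jj})$, or with probability one if $x_j=1$.
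> 3. Return $S=B\cup\bigcup_rT_r$ and the updates $\operatorname{Polar}(D_SM_r)$.

Step 2 is well defined because (1) gives $\prod_r(1-(Q_r)_{jj})\ge1-x_j$ when $x_j<1$.

**Theorem 3 (Marchenko–Pastur rounding).** *The output of Algorithm 1 satisfies $\Pr[j\in S]=x_j$ and $\operatorname{Var}|S|\le\sum_jx_j$. For every $r$ and every $u>0$,*
$$
\mathbb E\log\det\big(I+uM_r^\top D_SM_r\big)\ge
\sum_i\int\log\Big(1+\frac{u\sigma_{r,i}^2}{b_{r,i}}\,t\Big)\,d\pi_{b_{r,i}}(t). \tag{2}
$$
*Consequently,*
$$
\mathbb E\,\Phi(S)\ge\sum_{r,i}\sigma_{r,i}\,\frac{g(b_{r,i})}{\sqrt{b_{r,i}}}. \tag{3}
$$

The proof is in Appendix B. The bound holds in every dimension, and the distribution of $S$ depends on neither $u$ nor $r$. This is what allows us to integrate over $u$ and sum over the coupled matrices.

Theorem 1 uses probabilities $x$ obtained from a concave program designed for the rounding. One can also use the allocation that the BMuon oracle computes.

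**Corollary 4 (Allocations as inclusion probabilities).** *Suppose every channel has a nonzero momentum row. Let $\mu^\star$ maximize $\Phi_{1/2}$ on $\mathcal K_K$, and let $\tau$ be a multiplier of the budget constraint. Then the loads $b_{r,i}=\sigma_{r,i}/(2\tau)$ are admissible for $x=\mu^\star$, and*
$$
\mathbb E\,\Phi(S)\ge\Big(1-0.18\,\frac nK\Big)\,\Omega^*_{1/2,K}(M).
$$

The proof is in Appendix C.1. At the ViT-S/16 budget above, the resulting step touches $K$ channels in expectation and retains at least $70\%$ of the oracle value in expectation.

## 4 Conclusion

The geometry in which BMuon is trained is equivalent to its $K$-sparse geometry, with a constant that does not grow with the width. We identified the optimal constant at every ratio $K/n$ and gave a sampler that attains it.

The sharpness statement is asymptotic and uses wide blocks. At a fixed expansion ratio the distortion can be smaller, and we have not determined it. We also do not know whether the factor $1+\frac1{2\sqrt K}$ can be removed, or what the sharp constant is for $1/2<\alpha<1$. Our results concern norms and single steps. We have not tested whether training with rounded steps preserves the compressibility of BMuon.

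## References

- Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.* 186, 2021.
- N. Anari, S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. *STOC*, 2017.
- R. Assalouh, T. Jacobs, R. Burkholz, Y. Ioannou, U. Şimşekli. BMuon: Budgeting Muon's spectral geometry for structured compressibility. arXiv:2610.23571, 2026.
- A. Bandeira, C. Kennedy, A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Math. Program.* 160, 2016.
- T. Christofides, E. Vaggelatou. A connection between supermodular ordering and positive/negative association. *J. Multivariate Anal.* 88, 2004.
- A. Çivril, M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.* 410, 2009.
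- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- M. Dereziński, F. Liang, M. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.
- J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probab. Surveys* 3, 2006.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.
- R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- L. C. Lau, R. Wang, H. Zhou. Experimental design for any $p$-norm. arXiv:2305.01942, 2023.
- L. C. Lau, R. Wang, H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.
- R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98, 2003.
- V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72, 1967.
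- A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Math. Oper. Res.* 47, 2022.
- G. Sagnol. Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental designs. *Discrete Appl. Math.* 161, 2013.
- D. Straszak, N. Vishnoi. Belief propagation, Bethe approximation and polynomials. *IEEE Trans. Inform. Theory* 65, 2019.
- N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. *Ark. Mat.* 17, 1979.
- N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

---

## Appendix A: Marchenko–Pastur Calculus

This appendix collects the scalar facts used later.

**Notation and setup.** For $h\in[0,1]$, put
$$
H(h)=-h\log h-(1-h)\log(1-h),\qquad \chi(h)=-(1-h)\log(1-h)-h .
$$
The function $\chi$ is concave and nonpositive, and $\chi(0)=0$. Put $\Gamma(\beta)=\beta c(\beta)^2$ and $\Gamma(0)=0$. We will use the identity
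$$
\sqrt t=\frac1\pi\int_0^\infty\log(1+t/s^2)\,ds,\qquad t\ge0. \tag{4}
$$

**Lemma 5.**

(i) *For $b,u>0$,*
$$
\int\log(1+ut)\,d\pi_b(t)=\max_{0<h<\min\{1,b\}}\big[H(h)+h\log(ub)+b\chi(h/b)\big].
$$

(ii) *The function $g$ is continuous, concave and strictly increasing. Moreover, $g(b)\sim b$ as $b\to0$ and $g(b)\sim\sqrt b$ as $b\to\infty$.*

(iii) *The function $b-g(b)^2$ has a unique maximizer $\beta_\star$. It lies in $(0,1)$ and satisfies $2g(\beta_\star)g'(\beta_\star)=1$. The function $\Gamma$ is convex, $\Gamma\le g^2$, and $c$ is nondecreasing.*

(iv) *For all $b\ge0$, $\sqrt b\,g(b)\ge b-0.18$.*

*Proof.* (i) The bracket is strictly concave in $h$. Its maximizer $h(u)$ is the unique solution in $(0,\min\{1,b\})$ of
$$
u(1-h)(b-h)=h .
$$
The Stieltjes transform $\rho=\int(s+t)^{-1}d\pi_b(t)$ satisfies $1=\rho\,(s+b/(1+\rho))$ (Marchenko and Pastur, 1967). Taking $s=1/u$ shows that $h(u)=1-s\rho=\int\frac{ut}{1+ut}\,d\pi_b(t)$.

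Both sides of (i) therefore have derivative $h(u)/u$ in $u$. At the maximizer, the bracket equals $-\log(1-h)-b\log(1-h/b)-h$, so both sides vanish as $u\to0$.

(ii) The substitution $t=|1+\sqrt b\,e^{i\phi}|^2$ gives
$$
g(b)=\frac{2b}\pi\int_0^\pi\frac{\sin^2\phi}{|1+\sqrt b\,e^{i\phi}|}\,d\phi=
\begin{cases}b\,F(b),&b\le1,\\ \sqrt b\,F(1/b),&b\ge1,\end{cases}
$$
where
$$
F(z)={}_2F_1\big(-\tfrac12,\tfrac12;2;z\big)=1-\frac z8-\frac{z^2}{64}-\cdots .
$$
All nonconstant coefficients of $F$ are negative. Gauss's summation formula gives $g(1)=8/(3\pi)$ and $g'(1)=2/\pi$. Continuity and the asymptotics follow from the displayed formula.

The bracket in (i) equals $\chi(h)+h\log u+bH(h/b)$, which is jointly concave in $(h,b)$. Its maximum over $h$ is thus concave in $b$, and (4) shows that $g$ is concave. A concave function on $[0,\infty)$ that tends to infinity is strictly increasing.

(iii) On $(0,1)$ we have $g,g'>0$ and $g'',g'''<0$. Hence $q=(g^2)'$ satisfies $q''=6g'g''+2gg'''<0$. Also $q(0)=0$ and $q(1)=32/(3\pi^2)>1$. It follows that $q$ equals $1$ at exactly one point $\beta_\star\in(0,1)$, and that $q$ increases on $[0,\beta_\star]$.

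This point uniquely maximizes $b-g(b)^2$ on $[0,1]$. The bound $g(0.7)\le0.7(1-0.7/8)$ shows that the maximum exceeds $0.29$.

The signs of the coefficients and the value of $F(1)$ give
$$
z/8\le1-F(z)\le z/8+0.027z^2,\qquad 0\le z\le1. \tag{5}
$$
For $b=1/z\ge1$, it follows that
$$
b-g(b)^2=\frac{1-F(z)^2}z\le\Big(\frac18+0.027z\Big)\Big(2-\frac z8\Big)\le0.285 .
$$
So $\beta_\star$ is the global maximizer.

The function $\Gamma$ equals $g^2$ on $[0,\beta_\star]$, where $g^2$ is convex, and then continues along the tangent line $b-\delta_\star\le g(b)^2$. It is therefore convex and at most $g^2$. Since $\Gamma(0)=0$, the ratio $\Gamma(b)/b=c(b)^2$ is nondecreasing.

(iv) By (5), $F(z)\ge1-0.152z$. For $b\ge1$, this gives $b-\sqrt b\,g(b)\le0.152$. For $b=s^2\le1$, it gives the upper bound $s^2-s^3+0.152s^5$. On $[0,1]$, this polynomial has its maximum in $[0.79,0.80]$, where it is less than $0.18$. ∎

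## Appendix B: Analysis of Determinantal Rounding

Appendix B.1 shows that replacing part of a determinantal process by Poisson noise can only lower the expected log-determinant. Appendix B.2 bounds the noisy process from below. Appendix B.3 combines the two, choosing the amount of noise separately for each $u$ and each singular direction.

**Notation and setup.** We write $\mathbb N=\{0,1,\dots\}$, $\xi^J=\prod_{j\in J}\xi_j$, and $\partial_jf(\xi)=f(\xi+e_j)-f(\xi)$. For a random set $T$, $\Pr(T)$ denotes the probability of its realized value. We use three standard facts about $T\sim\mathrm{DPP}(Q)$ (Lyons, 2003; Hough et al., 2006).

- **(D1)** $\mathbb E\,\zeta^T=\det(I+Q\operatorname{diag}(\zeta_j-1))$. The restriction of $T$ to a subset is determinantal, with the restricted kernel.
- **(D2)** Let $Q=V\operatorname{diag}(h)V^\top$ with $V^\top V=I$. Draw a set $\mathcal I$ containing each $i$ independently with probability $h_i$. Then draw $T$ of size $|\mathcal I|$ with probability $\det(V_{T,\mathcal I})^2$. The result has law $\mathrm{DPP}(Q)$.
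- **(D3)** $T$ is negatively associated: nondecreasing functions of disjoint sets of coordinates have nonpositive covariance.

### B.1 A Comparison Inequality

Let $A_0\succ0$, and define $f(\xi)=\log\det(A_0+\sum_j\xi_jv_jv_j^\top)$ on $\mathbb N^N$. Fix $\xi$, and put
$$
R_{jk}=v_j^\top\Big(A_0+\sum_l\xi_lv_lv_l^\top\Big)^{-1}v_k,\qquad
C_{jk}=\frac{R_{jk}}{\sqrt{(1+R_{jj})(1+R_{kk})}} .
$$
The matrix determinant lemma gives, for all $j,k$ including $j=k$,
$$
-\partial_j\partial_kf(\xi)=-\log(1-C_{jk}^2)=\sum_{q\ge1}\frac{C_{jk}^{2q}}q. \tag{6}
$$
These numbers are nonnegative, so $f$ is submodular. Since $C\succeq0$, the Schur product theorem shows that they also form a positive semidefinite matrix.

**Lemma 6 (Loewner comparison).** *Let $0\preceq Q'\preceq Q\preceq I$, $T\sim\mathrm{DPP}(Q)$ and $T'\sim\mathrm{DPP}(Q')$. Let $Z_j\sim\mathrm{Poi}(Q_{jj}-Q'_{jj})$ be independent of each other and of $T'$. Then*
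$$
\mathbb Ef(\mathbf 1_T)\ge\mathbb Ef(\mathbf 1_{T'}+Z).
$$

*Proof.* Put $\dot Q=Q-Q'$ and $Q_s=Q'+s\dot Q$ for $s\in[0,1]$. Let $\xi_s$ be the indicator vector of $\mathrm{DPP}(Q_s)$ plus independent Poisson variables with means $(1-s)\dot Q_{jj}$. With $E=\operatorname{diag}(\zeta_j-1)$, its generating function is
$$
\mathcal G_s(\zeta)=\det(I+Q_sE)\,e^{(1-s)\operatorname{tr}\dot QE}.
$$
Let $P=Q_s^{1/2}$. Differentiating, and using $(I+Q_sE)^{-1}-I=-P(I+PEP)^{-1}PE$, we obtain
$$
\frac{\partial\mathcal G_s}{\partial s}=-\sum_{j,k}\dot Q_{jk}\,\mathcal B(\zeta)_{jk}\,(\zeta_j-1)(\zeta_k-1), \tag{7}
$$
where
$$
\mathcal B(\zeta)=e^{(1-s)\operatorname{tr}\dot QE}\,P\operatorname{adj}(I+PEP)\,P .
$$

We claim that every Taylor coefficient $\mathcal B_\xi$ of $\mathcal B$ at $\zeta=0$ is positive semidefinite. The matrix
$$
A(\zeta)=I+PEP=(I-Q_s)+\sum_j\zeta_j(Pe_j)(Pe_j)^\top
$$
is a sum of positive semidefinite rank-one matrices, each multiplied by $1$ or by some $\zeta_j$. For any vector $v$,
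$$
v^\top\operatorname{adj}(A(\zeta))\,v=\det(A(\zeta)+vv^\top)-\det A(\zeta).
$$
By Cauchy–Binet, the right side has nonnegative coefficients in $\zeta$. The exponential factor also has nonnegative coefficients, which proves the claim.

Now multiply the coefficient of each monomial $\prod_j\zeta_j^{\xi_j}$ in (7) by $f(\xi)$, and sum over $\xi$. The coefficients decay faster than exponentially, uniformly in $s$, while $f$ grows at most logarithmically. We may therefore differentiate term by term:
$$
\frac d{ds}\mathbb Ef(\xi_s)=\sum_{\xi\in\mathbb N^N}\sum_{j,k}\dot Q_{jk}\,(\mathcal B_\xi)_{jk}\,\big(-\partial_j\partial_kf(\xi)\big).
$$
Each inner sum adds up the entries of a Schur product of three positive semidefinite matrices, so it is nonnegative. Comparing $s=0$ with $s=1$ proves the lemma. ∎

### B.2 An Entropy Bound

The next lemma allows some coordinates to be frozen at the value one. This is how we handle the absence of repetitions.

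**Lemma 7 (Entropy bound).** *Let $p(\xi)=\sum_Jw_J\xi^J$ with $w_J\ge0$ and $w_\emptyset=1$. Let $T$ be a random set with $w_T>0$ almost surely, and suppose $y_j=\Pr[j\in T]>0$ for all $j$. Let $t_j\in[0,1]$ and $0<\lambda_j\le1-y_j$. Given $T$, independently set*
$$
\xi_j=\begin{cases}1&\text{with probability }1-t_j,\\ \mathbf 1_T(j)+\mathrm{Poi}(\lambda_j)&\text{with probability }t_j,\end{cases}
$$
*and put $x_j=\mathbb E\xi_j$. Then*
$$
\mathbb E\log p(\xi)\ge\mathbb E\log\frac{w_Tx^T}{\Pr(T)}+\sum_{j:\,t_j>0}x_j\,\chi(y_j/x_j).
$$

*Proof.* For a law $P$ on $\mathbb N$ with mean $a>0$, let $P^*(k)=kP(k)/a$ be its size-biased law. For $\theta\ge0$,
$$
\mathbb E_P\log(1+\theta k)=a\,\mathbb E_{P^*}\frac{\log(1+\theta k)}k,
$$
and the last integrand is nonincreasing. This gives the following comparison.

> **(S)** If $P$ and $\tilde P$ have the same mean and $\tilde P^*$ stochastically dominates $P^*$, then $\mathbb E_P\log(A+Bk)\ge\mathbb E_{\tilde P}\log(A+Bk)$ for all $A>0$ and $B\ge0$.

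We omit the index $j$ when treating one coordinate.

*Step 1: modify the conditional laws.* Given $j\in T$, the coordinate has law
$$
P_1=(1-t)\,\delta_1+t\,\mathrm{Law}(1+\mathrm{Poi}(\lambda)).
$$
Given $j\notin T$, it has law $P=(1-t)\delta_1+t\,\mathrm{Poi}(\lambda)$, with mean $a=1-t+t\lambda>0$. Note that $x=a+ty$.

The law $P^*$ mixes the same two components as $P_1$, with weight $t\lambda/a$ on the second. Since $\lambda\le1$, we have $\lambda\le a$, so $P_1$ stochastically dominates $P^*$. In particular,
$$
\sum_{k\ge1}aP_1(k)/k\le\sum_{k\ge1}aP^*(k)/k\le1 .
$$
We can therefore define a law $P_0$ by $P_0(k)=aP_1(k)/k$ for $k\ge1$, with the remaining mass at zero. It has mean $a$, and $P_0^*=P_1$.

As a function of one coordinate, $p$ has the form $A+B\xi_j$ with $A\ge1$ and $B\ge0$. By (S), replacing $P$ by $P_0$, one coordinate at a time, can only lower $\mathbb E\log p(\xi)$. We make this replacement in every coordinate.

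*Step 2: apply the relative entropy inequality.* The pair $(T,\xi)$ now has law
$$
\Pr(T)\,\frac{\xi^T}{a^T}\prod_jP_{0,j}(\xi_j).
$$
The coordinate $\xi_j$ has law $\bar P_j(k)=P_{0,j}(k)(1-y_j+y_jk/a_j)$, whose mean is still $x_j$. The expression $\frac{w_T\xi^T}{p(\xi)}\prod_j\bar P_j(\xi_j)$ is another probability law on pairs. The relative entropy of the first law with respect to the second is nonnegative, so
$$
\mathbb E\log p(\xi)\ge\mathbb E\log\frac{w_T}{\Pr(T)}+\sum_j\mathcal J_j,\qquad
\mathcal J=y\log a+\mathbb E_{\bar P}\log\Big(1-y+\frac{yk}a\Big).
$$
We have $\mathbb E\log x^T=\sum_jy_j\log x_j$. If $t=0$, then $x=a=1$ and $\mathcal J=0$. It remains to prove $\mathcal J\ge y\log x+x\chi(y/x)$ when $t>0$.

*Step 3: the scalar inequality.* Put $\rho=x-y$. Then $\rho-\lambda=(1-t)(1-y-\lambda)\ge0$. Let $P^\circ$ be the law of the independent sum $\mathrm{Ber}(y)+\mathrm{Poi}(\rho)$, which also has mean $x$. Size-biasing $\bar P=(1-y)P_0+yP_1$ and $P^\circ$ gives
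$$
\begin{aligned}
\bar P^*&=\Big(1-\frac{yt\lambda}x\Big)P_1+\frac{yt\lambda}x\,\mathrm{Law}(2+\mathrm{Poi}(\lambda)),\\
(P^\circ)^*&=\Big(1-\frac{y\rho}x\Big)\mathrm{Law}(1+\mathrm{Poi}(\rho))+\frac{y\rho}x\,\mathrm{Law}(2+\mathrm{Poi}(\rho)).
\end{aligned}
$$
Since $t\lambda\le\lambda\le\rho$, the second law stochastically dominates the first. By (S),
$$
\mathcal J\ge y\log a+\mathbb E_{P^\circ}\log(1-y+yk/a).
$$
With $y$ and $P^\circ$ held fixed, the right side is convex in $\log a$. Its derivative vanishes at $a=\rho$, because $P^\circ(k)=\mathrm{Poi}_\rho(k)\,(1-y+yk/\rho)$. Hence
$$
\begin{aligned}
\mathcal J&\ge y\log\rho+\mathrm{KL}(P^\circ\,\|\,\mathrm{Poi}_\rho)\\
&=y\log\rho+\mathrm{KL}(P^\circ\,\|\,\mathrm{Poi}_x)+x\log(x/\rho)-y\\
&\ge x\log x-\rho\log\rho-y\;=\;y\log x+x\chi(y/x). \qquad∎
\end{aligned}
$$

### B.3 Proof of Theorem 3

By construction, $\Pr[j\notin S]=1-x_j$. For $j\ne k$,
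$$
\Pr[j,k\notin T_r]=(1-(Q_r)_{jj})(1-(Q_r)_{kk})-(Q_r)_{jk}^2 .
$$
Thus the indicators of $S$ have nonpositive covariances, and $\operatorname{Var}|S|\le\sum_jx_j$.

Fix $r$ and $u$, and drop the index $r$ from $M,V,Q,T,\sigma,b$. Put $p(\xi)=\det(I+uM^\top D_\xi M)$ and $f=\log p$. Channels with $x_j=0$ or $m_j=0$ do not affect $f(\mathbf 1_S)$, so we discard them. Every remaining row of $V$ is nonzero.

**Decoupling the other matrices.** Consider a process $T_{r'}$ with $r'\ne r$, and condition on all the other random sets. By (6), $f(\mathbf 1_S)$ is a submodular function of the indicator vector $\eta$ of $T_{r'}$. It can therefore be written as $f_0+\eta_jf_1$, where $f_0$ and $f_1$ do not depend on $\eta_j$, and $f_1$ is nonincreasing in the other coordinates.

By (D3), $\operatorname{Cov}(\eta_j,f_1)\ge0$. Replacing $\eta_j$ by an independent copy can thus only lower the expectation. This is the argument of Christofides and Vaggelatou (2004). We repeat it for every $j$ and every $r'\ne r$, conditioning on the coordinates already replaced, and obtain
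$$
\mathbb Ef(\mathbf 1_S)\ge\mathbb Ef(\mathbf 1_{T\cup A}).
$$
Here $A$ is independent of $T$ and has independent coordinates. The numbers $t_j=\Pr[j\notin A]$ satisfy $t_j(1-Q_{jj})=1-x_j$, and $t_j>0$ exactly when $x_j<1$.

**Weakening the kernel.** Choose any numbers $0<h_i<\min\{1,b_i\}$. Let $Q'=V\operatorname{diag}(h)V^\top\preceq Q$, and let $T'\sim\mathrm{DPP}(Q')$ be independent of $A$. Put $y_j=Q'_{jj}>0$ and $\lambda_j=Q_{jj}-y_j>0$.

Condition on $A$. Apply Lemma 6 to the coordinates outside $A$, with $A_0=I+uM^\top D_AM$ and $v_j=\sqrt u\,m_j$. This gives $\mathbb Ef(\mathbf 1_{T\cup A})\ge\mathbb Ef(\xi)$, where $\xi$ is built from $T'$ exactly as in Lemma 7. Its means are $1-t_j+t_jQ_{jj}=x_j$. We now bound the two terms of Lemma 7.

**The first term.** By Cauchy–Binet, the coefficients of $p$ satisfy
$$
w_Jx^J=\sum_{|\mathcal I|=|J|}\det(V_{J,\mathcal I})^2\prod_{i\in\mathcal I}u\sigma_i^2 .
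$$
Generate $T'$ together with $\mathcal I$ as in (D2). Then
$$
\frac{w_{T'}x^{T'}}{\Pr(T')}=\mathbb E\left[\frac{\prod_{i\in\mathcal I}u\sigma_i^2}{\Pr(\mathcal I)}\ \middle|\ T'\right]>0 .
$$
By Jensen's inequality, the expected logarithm of this quantity is at least $\sum_i[H(h_i)+h_i\log(u\sigma_i^2)]$.

**The second term.** If $t_j>0$, the weights $\theta_{ji}=b_iV_{ji}^2/x_j$ sum to at most one by (1). Moreover, $y_j/x_j=\sum_i\theta_{ji}h_i/b_i$. Concavity of $\chi$ and $\chi(0)=0$ give
$$
x_j\chi(y_j/x_j)\ge\sum_ib_iV_{ji}^2\,\chi(h_i/b_i).
$$
The columns of $V$ are unit vectors and $\chi\le0$. The sum over $j$ with $t_j>0$ is therefore at least $\sum_ib_i\chi(h_i/b_i)$.

**Conclusion.** We have shown that
$$
\mathbb Ef(\mathbf 1_S)\ge\sum_i\big[H(h_i)+h_i\log(u\sigma_i^2)+b_i\chi(h_i/b_i)\big].
$$
The left side does not depend on $h$. Maximizing each term with Lemma 5(i) proves (2). Setting $u=s^{-2}$, integrating with (4), and summing over $r$ proves (3). ∎

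## Appendix C: The Distortion

Appendix C.1 derives admissible loads from optimality conditions and proves Corollary 4. Appendices C.2 and C.3 prove the two parts of Theorem 1. Appendix C.4 proves Theorem 2.

### C.1 Loads from Optimality Conditions

Assume that every channel has a nonzero row in some $M_r$. Regard $X_r(x)=M_r^\top D_xM_r$ as an operator on the row space of $M_r$.

Let $\varphi$ be continuous and strictly concave on $[0,\infty)$ with $\varphi(0)=0$. Assume it is continuously differentiable on $(0,\infty)$, with $\varphi'>0$ and $\varphi'(0+)=\infty$. The map $X\mapsto\operatorname{tr}\varphi(X)$ is then strictly concave on positive semidefinite matrices. Define
$$
\Theta(x)=\sum_r\operatorname{tr}\varphi(X_r(x)).
$$

Suppose that $x$ maximizes $\Theta$ on $\mathcal K_K$, or maximizes $\Theta(x)-\sum_jx_j$ on $[0,1]^N$. Then every $X_r(x)$ is invertible. To see this, move a fraction $\epsilon$ of the way toward $(K/N)\mathbf 1$. The new matrices dominate $(1-\epsilon)X_r(x)+\epsilon\gamma I$ for some fixed $\gamma>0$. A zero eigenvalue would gain at least $\varphi(\epsilon\gamma)$, while all other terms lose $O(\epsilon)$. Since $\varphi(\epsilon\gamma)/\epsilon\to\infty$, this contradicts optimality.

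Thus $\Theta$ is differentiable at $x$, with partial derivatives
$$
a_j=\sum_rm_{r,j}^\top\varphi'(X_r)\,m_{r,j}>0 .
$$
The optimality conditions give a number $\tau$ such that
$$
a_j\le\tau\ \text{ if }x_j<1,\qquad a_j\ge\tau\ \text{ if }x_j>0. \tag{8}
$$
In the second problem, $\tau=1$. In the first, $\tau>0$ because some $x_j<1$. Define
$$
b_{r,i}=\sigma_{r,i}^2\,\varphi'(\sigma_{r,i}^2)/\tau .
$$
The singular value decomposition gives $\sum_{r,i}b_{r,i}(V_r)_{ji}^2=x_ja_j/\tau$. By (8), these loads are admissible, and their total satisfies
$$
\Lambda:=\sum_{r,i}b_{r,i}=\frac1\tau\sum_jx_ja_j\ge\sum_jx_j. \tag{9}
$$
There are at most $n$ loads.

**Proof of Corollary 4.** Take $\varphi(t)=\sqrt t$, so that $\Theta=\Phi_{1/2}$. Then $b_{r,i}=\sigma_{r,i}/(2\tau)$ and $\Omega^*_{1/2,K}(M)=2\tau\Lambda$. By (3), Lemma 5(iv) and (9),
$$
\mathbb E\,\Phi(S)\ge2\tau\sum_{r,i}\sqrt{b_{r,i}}\,g(b_{r,i})\ge2\tau(\Lambda-0.18n)\ge2\tau\Lambda\Big(1-0.18\frac nK\Big). \qquad∎
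$$

### C.2 The Upper Bound

By continuity of the two dual norms, it suffices to treat $M$ in which every channel has a nonzero row.

**A concave program adapted to the rounding.** Define $\varphi$ by $\varphi(0)=0$ and
$$
\varphi'\big(b\,g(b)^2\big)=\frac1{g(b)^2},\qquad b>0. \tag{10}
$$
By Lemma 5(ii), $b\mapsto b\,g(b)^2$ is an increasing bijection of $(0,\infty)$, and $\varphi'$ is continuous and strictly decreasing. Moreover, $\varphi'(t)\sim t^{-2/3}$ at zero and $\varphi'(t)\sim t^{-1/2}$ at infinity. So $\varphi$ is well defined and satisfies the assumptions of Appendix C.1.

For $s>0$, consider
$$
\max_{x\in[0,1]^N}\ \sum_r\operatorname{tr}\varphi(sX_r(x))-\sum_jx_j .
$$
By strict concavity, all maximizers give the same matrices $X_r(x)$, and hence the same total $k(s)=\sum_jx_j$. Limits of maximizers are maximizers, so $k$ is continuous.

Comparison with $x=0$ gives $k(s)\le\sum_r\operatorname{tr}\varphi(sX_r(\mathbf 1))$, which tends to zero as $s\to0$. At a maximizer, the $j$-th partial derivative of the trace term is at least $s\varphi'(sC)\sum_r\|m_{r,j}\|^2$, where $C=\max_r\|M_r\|_{\rm op}^2$. This tends to infinity with $s$, so $k(s)=N$ for large $s$.

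Thus $k(s)=K$ for some $s$. Both dual norms are homogeneous, so we may rescale $M$ and assume $s=1$. Fix a maximizer $x$, which lies in $\mathcal K_K$.

**Value of the rounded set.** By (10), the loads of Appendix C.1 satisfy
$$
\sigma_{r,i}^2=b_{r,i}\,g(b_{r,i})^2,\qquad \varphi'(\sigma_{r,i}^2)=g(b_{r,i})^{-2}.
$$
Theorem 3 therefore gives
$$
\mathbb E\,\Phi(S)\ge Y:=\sum_{r,i}g(b_{r,i})^2 .
$$

**Value of the oracle.** Let $\mu\in\mathcal K_K$. Hölder's inequality for Schatten norms gives
$$
\|D_\mu^{1/2}M_r\|_*\le\big\|D_\mu^{1/2}M_r\,\varphi'(X_r(x))^{1/2}\big\|_F\ \big\|\varphi'(X_r(x))^{-1/2}\big\|_F .
$$
Summing over $r$ and applying Cauchy–Schwarz gives $\Phi_{1/2}(\mu)^2\le Y\sum_j\mu_ja_j$. By (8),
$$
\sum_j(\mu_j-x_j)a_j=\sum_j(\mu_j-x_j)(a_j-1)\le0 .
$$
Together with (9), this yields $\Omega^*_{1/2,K}(M)\le\sqrt{\Lambda Y}$.

**Comparison.** Pad the list of loads with zeros to length $n$. Lemma 5(iii), Jensen's inequality and $\Lambda\ge K$ give
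$$
Y\ge n\,\Gamma(\Lambda/n)=\Lambda\,c(\Lambda/n)^2\ge\Lambda\,c(K/n)^2 .
$$
Hence
$$
\mathbb E\,\Phi(S)\ge Y\ge c(K/n)\sqrt{\Lambda Y}\ge c(K/n)\,\Omega^*_{1/2,K}(M).
$$

**Enforcing the cardinality.** If $|S|\le K$, then $\Phi(S)\le\Omega^*_{1,K}(M)$. If $|S|>K$, then $\frac K{|S|}\mathbf 1_S\in\mathcal K_K$, so $\Phi(S)\le\frac{|S|}K\Omega^*_{1,K}(M)$.

Since $\mathbb E|S|=K$ and $\operatorname{Var}|S|\le K$, we have $\mathbb E(|S|-K)_+\le\sqrt K/2$. Therefore
$$
\mathbb E\,\Phi(S)\le\Big(1+\frac1{2\sqrt K}\Big)\Omega^*_{1,K}(M),
$$
which proves Theorem 1(a). ∎

### C.3 Sharpness

Here $n=2(d+1)$, so $K/(2d)\to\beta$. All $o(1)$ terms refer to $d\to\infty$.

**A matrix with no good subset.** Let $G$ be a $d^2\times d$ matrix of independent standard Gaussians, and let $G_S$ be its submatrix with row set $S$.

If $|S|/d\to\gamma>0$, the expected spectral distribution of $G_S^\top G_S/d$ converges to $\pi_\gamma$ (Marchenko and Pastur, 1967). Its first moments are bounded, so $d^{-3/2}\mathbb E\|G_S\|_*\to g(\gamma)$. This expectation is monotone in $|S|$ and $g$ is continuous. Hence it equals $g(|S|/d)+o(1)$ uniformly over $|S|\le K$.

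The map $G\mapsto\|G_S\|_*$ is $\sqrt d$-Lipschitz in Frobenius norm. By Gaussian concentration, it exceeds its mean by $\epsilon d^{3/2}$ with probability at most $e^{-\epsilon^2d^2/2}$. There are only $e^{O(d\log d)}$ sets of size at most $K$, so a union bound applies with $\epsilon=d^{-1/4}$.

Also, $\sigma_{\min}(G)\ge d-2\sqrt d$ with probability at least $1-e^{-d/2}$ (Davidson and Szarek, 2001). We can therefore fix $G$ such that
$$
\|G\|_*\ge(1-o(1))\,d^2,\qquad
\|G_S\|_*\le d^{3/2}\big(g(|S|/d)+o(1)\big)\quad\text{for all }|S|\le K. \tag{11}
$$

**The momenta.** Put $\gamma_0=\min\{\beta,\beta_\star\}$, $g_0=g(\gamma_0)$ and $z=\beta-\gamma_0$. Then $\Gamma(\beta)=g_0^2+z$. Let
$$
A=\begin{pmatrix}g_0G/\sqrt d&0\\0&\sqrt{zd}\,\mathbf 1_K\end{pmatrix}\in\mathbb R^{(d^2+K)\times(d+1)},\qquad
M_1=\begin{pmatrix}A\\0\end{pmatrix},\qquad M_2=\begin{pmatrix}0\\A\end{pmatrix}.
$$
The two copies of $A$ occupy disjoint channels. For large $d$ they fit in width $3d^2$, and the remaining channels have zero momentum.

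**The sparse oracle.** Suppose $|S|=K$ and $S$ contains $2\gamma d$ Gaussian rows in total. By (11) and the concavity of $g$ and of the square root,
$$
\frac{\Phi(S)}{2d}\le g_0\,g(\gamma)+\sqrt{z\Big(\frac K{2d}-\gamma\Big)}+o(1).
$$
If $z=0$, the right side is at most $g(\beta)^2+o(1)$.

If $z>0$, Lemma 5(ii) and (iii) give the tangent bound $g_0g(\gamma)\le g_0^2+(\gamma-\beta_\star)/2$. The square root is at most $(z+\beta-\gamma)/2+o(1)$. The sum of the two is at most $g_0^2+z+o(1)$.

In both cases, $\Omega^*_{1,K}(M)\le2d\,(\Gamma(\beta)+o(1))$.

**The fractional oracle.** Put $\gamma=\beta g_0^2/\Gamma(\beta)\le\beta$. In each copy of $A$, spread mass $\gamma d$ uniformly over the Gaussian rows, and spread mass $(\beta-\gamma)d$ uniformly over the $K$ identical rows.

For large $d$, all entries are at most one. The total mass is $2\beta d\le K$, and adding the missing mass cannot lower $\Phi_{1/2}$. By (11),
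$$
\frac{\Omega^*_{1/2,K}(M)}{2d}\ge g_0\sqrt\gamma+\sqrt{z(\beta-\gamma)}-o(1)=\sqrt{\beta\,\Gamma(\beta)}-o(1).
$$
Thus $\liminf\kappa_{1/2}\ge\sqrt{\beta/\Gamma(\beta)}=1/c(\beta)$. Part (a) gives the matching upper limit, which proves Theorem 1(b). ∎

### C.4 Other Exponents

**Part (a).** Let every row of $M_1$ be the same unit vector, and let the other momenta vanish. Then $\Omega^*_{1,K}(M)=\sqrt K$, while the uniform allocation has value $(K/N)^\alpha\sqrt N$.

**Part (b).** Changing the signs of rows preserves the spectral norm. Hence
$$
\Phi_\alpha(\mu)=\max_{\|P_r\|_{\rm op}\le1}\sum_{r,j}\mu_j^\alpha\,\big|\langle m_{r,j},(P_r)_{j:}\rangle\big| .
$$
Put $\theta=2(1-\alpha)$, so that $\alpha=\theta/2+(1-\theta)$. Hölder's inequality gives $\Phi_\alpha\le\Phi_{1/2}^\theta\Phi_1^{1-\theta}$. Maximizing over $\mu$ gives $\Omega^*_{\alpha,K}\le\kappa_{1/2}^\theta\,\Omega^*_{1,K}$.

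**Part (c).** We encode disjointness by orthogonality, as Çivril and Magdon-Ismail (2009) do for volume maximization. An instance of three-dimensional matching consists of three disjoint sets of size $q$ and at least $q$ distinct triples, each with one element from each set. Deciding whether there are $q$ pairwise disjoint triples is NP-complete (Karp, 1972).

The matrix $O=\frac23\mathbf 1\mathbf 1^\top-I_3$ is orthogonal and has no zero entry. For each triple, create three unit rows in $\mathbb R^{3q}$ by placing the rows of $O$ on its three coordinates, in the order of the three sets. Let $M_1$ consist of these rows, let the other momenta vanish, and take $K=3q$.

Consider row $a$ of one triple and row $b$ of a different triple. If the triples share only their $k$-th element, the inner product is $O_{ak}O_{bk}\ne0$. If they share all but their $k$-th element, it is $\delta_{ab}-O_{ak}O_{bk}\ne0$. So rows from different triples are orthogonal exactly when the triples are disjoint. It follows that $M_1$ has $K$ orthonormal rows exactly when a perfect matching exists.

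Since $M_1$ has $K$ columns and $2\alpha>1$, every $\mu\in\mathcal K_K$ satisfies
$$
\|D_\mu^\alpha M_1\|_*\le\sqrt K\,\|D_\mu^\alpha M_1\|_F=\Big(K\sum_j\mu_j^{2\alpha}\Big)^{1/2}\le K .
$$
Equality holds throughout exactly when $\mu$ is binary and the selected rows are orthonormal. Hence $\Omega^*_{\alpha,K}(M)\ge K$ if and only if the instance has a perfect matching. ∎
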